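\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Amp}{\mathsf{Amp}}
\newcommand{\Exam}{\mathsf{Exam}}

\title{The Price of the Horizon in Recursive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursion lets a small description generate very long episodes. In finite Markov decision processes (MDPs), long episodes are harmless: for payoffs in $[0,1]$, the number of episodes needed to learn a near-optimal strategy is bounded independently of the horizon. We show that this fails for recursive MDPs (RMDPs). For every $\gamma>0$ there is one fixed RMDP graph, with a single unknown transition probability, on which every learner needs $\Omega((\log K)^{1-\gamma})$ episodes, where $K$ bounds the expected length of an episode. The exponent $1$ is the right one: we give an algorithm that learns every proper RMDP from $O(\log K\log\log K)$ episodes, with polynomial dependence on size and accuracy and without knowing $K$. The same algorithm has no dependence on $K$ for $1$-exit RMDPs, and for $2$-exit RMDPs whose payoff is determined by the final exit. The lower bound rests on a simulation theorem: an RMDP with a fixed graph can force its controller to pass integer arguments of any prescribed size correctly through recursive calls.
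\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent may act for a long time before it finds out whether it acted well. Jiang and Agarwal~\cite{JA} asked whether this makes learning harder, when the payoff of an episode is normalized to $[0,1]$ and the cost of learning is the number of episodes. For finite MDPs the answer is now known. Wang et al.~\cite{WDYK} reduced the dependence on the horizon to a polylogarithmic factor, and Li, Wang, and Yang~\cite{LWY} removed it. Zhang, Ji, and Du~\cite{ZJD} made the horizon-free bound polynomial in the size of the MDP, and Zhou et al.~\cite{ZZFD} made it asymptotically optimal. A recent preprint separates tabular RL from contextual bandits~\cite{harder}, but on any \emph{fixed} state space a bounded number of episodes suffices, however long the episodes are.

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak~\cite{RRL} proposed the recursive MDPs of Etessami and Yannakakis~\cite{EY} as environments for RL. An RMDP is a probabilistic program whose procedures are finite MDPs that call each other. It has infinitely many states but only finitely many transition probabilities. Hahn et al.\ proved that values are PAC-learnable if the RMDP remains proper under perturbation and if constants bounding its stack height and its values are known. For $1$-exit RMDPs they obtained a bound that is polynomial in a known bound $K$ on the expected termination time.

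Under recursion, $K$ is often the largest parameter. With $n$ procedures an episode can take $2^n$ steps, and a single procedure close to criticality has arbitrarily long expected episodes. Is the cost of recursive RL governed by the size of the program alone, as it is for finite MDPs? General results for linear mixture MDPs~\cite{ZG} do not answer this, since they retain polylogarithmic factors in the horizon.

\paragraph{Learning with Recursion.}
We show that the answer is no, and we determine the exponent of the dependence on $\log K$.
\begin{itemize}
\item \textbf{The horizon has a price.} For every $\gamma>0$, some fixed graph requires $\Omega((\log K)^{1-\gamma})$ episodes (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). This holds although the learner sees the whole stack and knows all transition probabilities but one.
\item \textbf{The price is logarithmic.} Every proper RMDP can be learned from $O(\log K\log\log K)$ episodes, with no further assumption (Theorem~\ref{thm:upper}).
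\item \textbf{The price comes from return values.} It disappears with one exit per procedure. It also disappears with two exits if the payoff depends only on the final exit (Theorem~\ref{thm:free}).
\end{itemize}

\begin{example}[A Ladder of Examinations]\label{ex:ladder}
The environment holds a coin of unknown bias. An episode consists of examinations $j=0,\dots,D-1$. In examination $j$ the agent announces digit $j$ of the bias, and the environment tosses the coin just often enough to check that digit. A wrong announcement ends the episode, and passing all examinations pays $1$. Suppose that the tosses of examination $j$ reveal almost nothing about digit $j+1$. Then every new digit has to be guessed, and learning takes about $D/2$ episodes. The length of an episode is exponential in $D$.
\end{example}

The difficulty is to build this ladder from a graph that does not grow with $D$. A finite MDP cannot do so. An RMDP could keep $j$ on its stack, but the stack can only be read by destroying it, and checking digit $j$ requires handing $j$ down through exponentially many calls. We let the agent copy the argument at every call. A learner would gain from copying incorrectly, because a larger argument buys more tosses. Our main construction makes this impossible, except with a negligible probability.

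Several ingredients have a history. Letting the controller write a word on the stack, which is then checked by chance moves, is the device behind the undecidability proofs in~\cite{EY,RRL}. Comparing unary numbers through events of exponentially small probability is due to Freivalds~\cite{Fr}, and Condon and Lipton~\cite{CL} used it to check an untrusted prover. Our examinations are Bernoulli factories~\cite{KO} built from Wald's sequential test~\cite{Wald}. Our algorithm follows the explore-until-known scheme of~\cite{KS}. It shares samples across a finite class of strategies as in~\cite{WDYK}, and it explores with stationary strategies as in~\cite{LWY,ZJD}. Its halving argument is in the style of Clarkson's random sampling~\cite{Cl}.

\paragraph{Overview.}
Section~\ref{sec:rmdp} defines the model. Section~\ref{sec:lower} presents the lower bound and the simulation theorem. Section~\ref{sec:upper} gives the learning algorithm, and Section~\ref{sec:free} applies it to RMDPs with one or two exits. The proofs of the theorems are in the appendices.

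\section{Recursive Markov Decision Processes}\label{sec:rmdp}

An RMDP is a finite collection of finite \emph{components}. A component has \emph{nodes}, among them entries and exits, and \emph{boxes}, each mapped to a component. A box $b$ has a \emph{call port} $(b,en)$ for every entry $en$ of the component it is mapped to, and a \emph{return port} $(b,ex)$ for every exit $ex$. Nodes and ports are called vertices. The \emph{decision vertices} are the return ports and the nodes other than exits. Each has a finite nonempty set of actions. A \emph{pair} $z=(q,a)$, consisting of a decision vertex and one of its actions, has a distribution $p_z$ on a list of successors. These successors are nodes or call ports of the same component.

A state consists of a stack of boxes and a vertex. In one \emph{step}, the agent picks an action at a decision vertex and a successor is drawn. At a call port $(b,en)$, the box $b$ is pushed and the run continues at $en$. At an exit $ex$, the top box $b$ is popped and the run continues at $(b,ex)$; if the stack is empty, the run terminates. An \emph{episode} is a run from a fixed entry with the empty stack. Strategies may be randomized and may depend on the history. A strategy is \emph{stackless} if it is a function of the current vertex alone.

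The \emph{graph} of an RMDP is all of this data except the probabilities. We write $m$ for the number of pairs and $s$ for the largest number of successors of a pair. In a \emph{$d$-exit} RMDP every component has at most $d$ exits.

\begin{assumption}[Properness]\label{asm:proper}
There is a number $K\ge2$ such that, from every vertex with the empty stack, every strategy terminates within $K$ steps in expectation.
\end{assumption}

We then call the RMDP \emph{proper}, with \emph{horizon} at most $K$. This is the properness assumption of~\cite{RRL}: if no such $K$ existed, a countable mixture of strategies would have infinite expected termination time.

\paragraph{Payoffs.}
A \emph{payoff} is any function $R$ from terminated episodes to $[0,1]$. Examples are the normalized total rewards of~\cite{JA} and the indicator of a context-free requirement. An \emph{exit payoff} depends only on the exit at which the episode terminates. The value of a strategy $\sigma$ is $V(\sigma)=\E^\sigma R$, and $\sigma$ is $\varepsilon$-optimal if $V(\sigma)\ge\sup_{\sigma'}V(\sigma')-\varepsilon$.

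\paragraph{PAC-learnability.}
A learner knows the graph, the payoff, and $\varepsilon,\delta\in(0,1/2)$. It plays episodes and observes every state. It may adapt both between episodes and within them. It \emph{learns a class of RMDPs from $T$ episodes} if, on every member and with probability at least $1-\delta$, it stops within $T$ episodes and returns an $\varepsilon$-optimal strategy.

\section{Horizon Dependence for Multi-Exit RMDPs}\label{sec:lower}

\begin{theorem}[Horizon Lower Bound]\label{thm:lower}
There are an absolute constant $C$ and RMDP graphs $G_1,G_2,\dots$, with $G_k$ of size polynomial in $k$, for which the following holds. Let $B\ge Ck\log(2k)$ be an integer and let $D=(B+1)^k$. There is a family of RMDPs with graph $G_k$, a common exit payoff, and horizon at most $2^{CB^2D}$ such that:
\begin{enumerate}
\item the members differ only in the distribution of one pair, which has two successors;
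\item every member has optimal value at least $0.99$;
\item every learner has, on some member, probability at most $1/10$ of stopping within $D/4$ episodes and returning a strategy of value at least $1/2$.
\end{enumerate}
\end{theorem}

The learner in this theorem may know the family, and its computation is unrestricted.

\begin{corollary}\label{cor:lower}
Let $\varepsilon=\delta=1/3$. For every $\gamma>0$ there is a fixed graph on which learning the RMDPs of horizon at most $K$ takes $\Omega((\log K)^{1-\gamma})$ episodes. For arbitrarily large $K$, there is also a graph of size polynomial in $\log\log K$ on which it takes $\Omega(\log K/(\log\log K)^2)$ episodes.
\end{corollary}
\begin{proof}
Fix $k$ with $2/(k+2)\le\gamma$, and take the largest $B$ with $2^{CB^2D}\le K$. Then $D=\Omega((\log K)^{k/(k+2)})$. For the second claim take $B=\lceil Ck\log(2k)\rceil$ and $K=2^{CB^2D}$. Then $\log\log K\ge k\log B=\Omega(B)$.
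\end{proof}

\paragraph{Passing arguments.}
We first write the ladder in a richer language. A \emph{counter RMDP} with $\kappa\ge1$ counters and bound $B\ge1$ is an RMDP in which every box $b$ carries a \emph{shift} $\Delta^b\in\{-B,\dots,B\}^\kappa$. Every invocation of a component has an \emph{argument} in $\{0,\dots,B\}^\kappa$, and the outermost invocation has argument $0$. When an invocation with argument $a$ calls through $b$, the callee receives $a+\Delta^b$, and the caller still has $a$ after the return. The call is \emph{illegal} if $a+\Delta^b$ is out of range.

An episode of a counter RMDP ends with a win or a loss. It can be ended at any stack height by the instructions \textsf{win} and \textsf{lose}. An illegal call is a loss, and so is a return from the outermost invocation. One pair, the \emph{coin}, has two successors and an unknown probability $p$. The shifts and the bound are not part of the graph.

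\begin{theorem}[Argument Passing]\label{thm:sim}
Let $P$ be a counter RMDP whose episodes take at most $N\ge1$ steps in expectation, for every strategy and every $p$. Let $0<\rho\le1/(2\kappa)$ and $\xi=40(N+\kappa)\rho$. There is an ordinary RMDP $P'$ with a winning exit and the following properties.
\begin{enumerate}
\item The graph of $P'$ depends only on the graph of $P$ and on $\kappa$, and has polynomial size. Only one pair depends on $p$. The horizon is $O(\rho^{-34B})$.
\item The optimal probability of winning in $P'$ is at least that in $P$, minus $\xi$.
\item For every strategy $\sigma'$ of $P'$, a simulator that does not know $p$ can play one episode of $P$ and output a run whose law is within total variation distance $\xi$ of that of an episode of $P'$ under $\sigma'$. The output is winning only if the episode of $P$ is won.
\end{enumerate}
\end{theorem}

In $P'$, every invocation owns a long list of copies of its argument. To make a call, the agent writes such a list for the callee. Almost always, the list is then compared with one of the caller's copies and thrown away, and the agent has to write it again. The call goes ahead only with a tiny probability. We choose this probability far above the chance that a correct list is rejected, and far below the chance that an incorrect list is rejected.

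\paragraph{The ladder.}
Counter RMDPs can test their counters. To test whether a counter is $0$, the agent announces the answer. The program then calls an empty component, shifting that counter by $+B$ after ``yes'' and by $-1$ after ``no''. This call is legal exactly if the answer is true. The test for $B$ is symmetric. With $k$ counters as digits in base $B+1$, a program can therefore hold a number $j<D$, compare it with $0$ and $D-1$, locate the carry, and call with $j\pm1$. We use one more counter $i\in\{0,\dots,B\}$.

Let $\beta=2^{-B}$. The program $P_k$ starts with $\Exam(0)$. The procedures $\Coin$ and $\Amp$ return $\pm1$. In $\Exam$ and $\Coin$ the counter $i$ is $0$.
\begin{description}
\item[$\Exam(j)$.] The agent guesses a sign. If $\Amp_{4,0}(j,B)$ returns the other sign, \textsf{lose}. Otherwise \textsf{win} if $j=D-1$, and call $\Exam(j+1)$ if not.
\item[$\Coin(j)$.] If $j=0$, return a toss of the unknown coin. Otherwise set $y\gets\Amp_{4,0}(j-1,B)$ and return $\Amp_{8,y}(j-1,B)$.
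\item[$\Amp_{c,y}(j,i)$ for $i>0$.] Add up the results of calls to $\Amp_{c,y}(j,i-1)$ until the sum is $\pm c$. Return its sign.
\item[$\Amp_{c,y}(j,0)$.] If $y=0$, return $\Coin(j)$. Otherwise compute $y\cdot\Coin(j)$. If this is $-1$, return it. If it is $+1$, return it with probability $e^{-\beta}$, and otherwise start again.
\end{description}
The graph of $P_k$ does not depend on $B$. Passing from $\Coin(j-1)$ to $\Coin(j)$ removes the leading digit of the bias and magnifies the remainder. It does so with almost no waste of tosses. This matters because the learner sees every toss, and a constant factor wasted at each level would reveal many later digits.

\section{PAC Learning for Proper RMDPs}\label{sec:upper}

Our algorithm keeps an estimate $\hat p_z$ and a \emph{weight} $w_z\in(0,1]$ for every pair $z$. The weight bounds the error of the estimate. For a run, let $W$ be the sum of the weights of its steps, and let $\Psi=\min(1,W)$. We \emph{cut} the run when an action is chosen that brings the accumulated weight to at least $1$, before the outcome of that action is drawn. Cut runs have bounded length, and $\Psi$ is a function of the cut run. We write $\hat\E$ for expectation under the estimates, and put
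\[
\hat V(\sigma)=\hat\E^\sigma\bigl[R\cdot\mathbf 1\{\text{the run terminates without being cut}\}\bigr].
\]
These quantities are defined even if the estimated RMDP is not proper.

\begin{algo}[Exploration with a class $\Pi$ of deterministic strategies]\label{alg}
Set $\alpha=\varepsilon^2/36$ and $U=\Pi$. Set every $w_z=1$, with $\hat p_z$ arbitrary. In phase $h=1,2,\dots$ do the following.
\begin{enumerate}
\item Remove from $U$ every $\sigma$ with $\hat\E^\sigma\Psi\le\alpha$. If $U$ is empty, return $\hat V$.
\item If $\Pi$ is finite, let $\bar\sigma$ be the strategy that draws a uniform member of $U$ at the start of each episode. Otherwise let $\bar\sigma$ be any member of $U$.
\item Set $\iota=4s\ln(16msh^2/\delta)$ and $T=\lceil256m\iota/\alpha\rceil$. Play two independent batches of $T$ episodes with $\bar\sigma$.
\item For each pair $z$, let $c$ be the smaller of its two visit counts in the batches. If $c>0$ and $\iota/c<w_z$, set $w_z=\iota/c$, and let $\hat p_z$ be the empirical distribution of the first $c$ outcomes of $z$ in the batch with the larger count (either batch in a tie).
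\end{enumerate}
\end{algo}

The two batches make the sample size independent of the sample. This avoids a union bound over sample sizes, which would itself depend on the horizon.

\begin{theorem}[PAC Learning from Properness Alone]\label{thm:upper}
Run Algorithm~\ref{alg} with the class of all deterministic strategies, and return a strategy that maximizes $\hat V$. This learns every proper RMDP, for every payoff, from
\begin{equation}\label{eq:bound}
O\Bigl(\frac{ms}{\varepsilon^2}\Bigl(J+\log\frac1\delta\Bigr)\log\frac{msJ}{\delta}\Bigr)
\end{equation}
episodes, where $J=m\log(K/\varepsilon)$. The algorithm does not use $K$.
\end{theorem}

The payoff is not used during exploration, so one execution serves all payoffs. Every operation of the algorithm concerns finitely many runs of bounded length. We do not claim that these operations are efficient.

\section{Horizon-Free Learning for Proper 1-exit and 2-exit RMDPs}\label{sec:free}

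In Theorem~\ref{thm:upper}, a typical phase shrinks some weight by a constant factor, and weights may have to fall to about $\varepsilon^2/K$. For a finite class $\Pi$ there is a second measure of progress: a typical phase halves $U$. With few exits, a class of size $2^{O(m)}$ is enough.

\begin{theorem}[Horizon-Free Learning]\label{thm:free}
The following classes can be learned from the number of episodes in~\eqref{eq:bound} with $J=m$, whatever the horizon:
\begin{enumerate}
\item proper $1$-exit RMDPs with arbitrary payoffs;
\item proper $2$-exit RMDPs with exit payoffs.
\end{enumerate}
\end{theorem}

In the first case, optimal strategies may depend on the whole history, but stackless strategies suffice for exploration. The second case uses the exit-value abstraction of~\cite{RRL}. With two exits and an exit payoff, an invocation only needs to know which of its exits is worth more.

\section{Conclusion}

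Finite MDPs can be learned from a number of episodes that depends on their size and not on their horizon. We have extended this guarantee to $1$-exit RMDPs and to termination objectives of $2$-exit RMDPs, and we have shown that it fails for RMDPs in general. A bound of the form $f(G,\varepsilon,\delta)\,(\log K)^c$, valid for all graphs $G$, exists for every $c>1$ and for no $c<1$.

Two questions remain open. The number of exits of $G_1$ is an absolute constant that we have not tried to minimize, and we do not know whether three exits suffice for a lower bound. We also do not know whether a single graph requires $(\log K)^{1-o(1)}$ episodes.

\appendix

\section{Proof of Theorem~\ref{thm:sim}}

We describe $P'$ as a machine with a finite control and a stack over a finite alphabet. Its moves are chosen by the agent or by chance, and each move pushes or pops at most one symbol. Such a machine is an RMDP of polynomial size. There is one component for each stack symbol, with an entry, a node, and an exit for each control state. A push is a call, and a pop is a return through the exit of the new control state. A move takes $O(1)$ steps. All tosses of the unknown coin are made by calls to one additional component, so only one pair depends on $p$.

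An \emph{$x$-toss} is a known chance move that succeeds with probability $x$. We put
\[
\tau=\rho^4,\qquad \eta=\tau^B,\qquad \mu=\eta^2/\rho\le1/2 .
\]

\subsection{Numerals}

A \emph{block} is a possibly empty string of identical letters. A \emph{numeral} is a finite list of blocks, a \emph{record} is a list of $\kappa$ numerals, and a \emph{script} is a finite list of records. With separators this is a regular format, which the control enforces while the agent pushes symbols.

The machine reads a numeral by the following \emph{race}, going through the blocks from the top. If no block is left, the race ends \emph{high}. Before each block it makes an $\eta$-toss, and ends high if this succeeds. Otherwise it pops the block and makes two $\tau$-tosses for each letter. If all first tosses succeed, the race \emph{stops} at this block, and it ends \emph{low} if all second tosses succeed as well. If some first toss fails, the race moves on to the next block.

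The \emph{high test} passes if the race ends high. The \emph{low test} passes if the race ends low or an additional $\eta$-toss succeeds. Let $\hi(x)$ and $\lo(x)$ be the probabilities that the numeral $x$ passes these tests.

\begin{lemma}\label{lem:numeral}
For every numeral $x$ there is an integer $a\in\{0,\dots,B\}$ with
\[
\lo(x)\ge\tau^a/3\quad\text{and}\quad\hi(x)\ge\tau^{B-a}/3 .
\]
For every $a\in\{0,\dots,B\}$, the \emph{standard numeral} $x_a$, consisting of $\lceil\eta^{-2}\rceil$ blocks of length $a$, has $\lo(x_a)\le2\tau^a$ and $\hi(x_a)\le2\tau^{B-a}$.
\end{lemma}
\begin{proof}
Let $n_t$ be the length of block $t$, and let $r_t$ be the probability that the race gets as far as the $\eta$-toss before this block. The race stops at block $t$ with probability $\pi_t=r_t(1-\eta)\tau^{n_t}$. We have
\[
\sum_t\pi_t=1-\hi(x),\qquad \hi(x)\ge\eta\sum_tr_t,\qquad \lo(x)\ge\max\Bigl(\eta,\sum_t\pi_t\tau^{n_t}\Bigr).
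\]
If $\hi(x)\ge1/3$, take $a=B$. Otherwise $\sum_t\pi_t>2/3$, and we let $a$ be least with $\sum_{n_t\le a}\pi_t\ge1/3$. Then $\lo(x)\ge\tau^a/3$. By the minimality of $a$,
\[
\frac13<\sum_{n_t\ge a}\pi_t\le\tau^a\sum_tr_t\le\tau^{a-B}\,\hi(x).
\]
This is the second inequality, and it forces $a<B$ because $\hi(x)<1/3$.

For the standard numeral, $\lo(x_a)\le\tau^a+\eta$. Also $\sum_tr_t\le\tau^{-a}$, and the blocks run out with probability at most $(1-\eta)^{\eta^{-2}}\le\eta$. Hence $\hi(x_a)\le\eta\tau^{-a}+\eta$. Both claimed bounds follow.
\end{proof}

For every numeral we fix one integer $a$ as in the first claim and call it the \emph{value} of the numeral. The value of a record is the vector of the values of its numerals.

\subsection{The machine}

The control holds the current vertex of $P$, and steps of $P$ are carried out as in $P$. For every pending call, the stack holds the name of the box and, above it, the script of the callee. The outermost invocation has no script. The machine treats it as having an inexhaustible script whose numerals have $\lo=1$ and $\hi=\eta$, and we give these numerals the value $0$. They satisfy all four bounds of Lemma~\ref{lem:numeral} with $a=0$.

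At a call port of a box $b$ with shift $\Delta$, the machine repeats the following \emph{attempt}.
\begin{enumerate}
\item If the caller's script is empty, the agent loses. Otherwise the machine pushes $b$, and the agent pushes a new script.
\item With probability $\mu$ the attempt \emph{goes}: the callee starts, with the new script as its own.
\item Otherwise there is an \emph{audit}. The machine chooses a counter $i$ and one of the two checks below, uniformly at random. It pops the records of the new script one at a time, and selects the first one for which an $\eta^2$-toss succeeds. If no record is selected, the agent loses. Otherwise let $x'$ be numeral $i$ of the selected record, and let $x$ be numeral $i$ of the caller's top record. The agent loses if all three events of the chosen check occur:
\begin{enumerate}
\item $x'$ passes the low test, $x$ passes the high test, and a $\tau^{B-\Delta_i}$-toss succeeds;
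\item $x'$ passes the high test, $x$ passes the low test, and a $\tau^{B+\Delta_i}$-toss succeeds.
\end{enumerate}
\end{enumerate}
An audit removes the new script, the symbol $b$, and the caller's top record, in one pass from the top. The agent makes no choices during an audit. When a callee returns, the machine likewise removes the rest of the callee's script, the symbol $b$, and the caller's top record. It then continues at the appropriate return port. Thus each record serves as the caller's top record in at most one attempt.

After a win or a loss, the machine unwinds the stack and terminates at a corresponding exit. Before every other move it makes the agent lose with probability $\lambda=c\rho^{34B}$, where $c>0$ is a small absolute constant. We call this a \emph{timeout}. From any vertex, at most $1/\lambda$ moves are made in expectation before unwinding begins, and each pushes at most one symbol. So the horizon is $O(1/\lambda)$. The numbers $B$, $\rho$, and $\Delta_i$ occur only in probabilities. This proves part~1.

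\subsection{Correct copies are accepted}

Follow a strategy of $P$. At a legal call from argument $a$, write in every attempt a script of $M=\lceil\eta^{-4}\rceil$ records, each made of the standard numerals for $a+\Delta$. At an illegal call the episode of $P$ is lost, and we do not follow the run further. The outcome is that of $P$ unless an audit is lost, a script runs out, or a timeout occurs.

Every call is triggered by a step of $P$, so the expected number of attempts is at most $N/\mu$. An audit selects no record with probability at most $(1-\eta^2)^M\le\eta^2$. By Lemma~\ref{lem:numeral}, check~(a) causes a loss with probability at most
\[
2\tau^{a_i+\Delta_i}\cdot2\tau^{B-a_i}\cdot\tau^{B-\Delta_i}=4\eta^2,
\]
and the same holds for check~(b). So some audit is lost with probability at most $5\eta^2N/\mu=5N\rho$.

A script can run out only after $M$ attempts, which has probability at most $N/(\mu M)\le N\rho$.

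A script has $O(M\kappa B\eta^{-2})$ symbols, each of which is pushed once and popped at most once. We have $\eta=\rho^{4B}$, $\kappa\le1/\rho$, and $B\le\rho^{-B}$. The expected number of moves is therefore $O(N\rho^{-33B})$. For small enough $c$, a timeout has probability at most $N\rho$. The three probabilities add up to at most $7N\rho\le\xi$. This proves part~2.

\subsection{Incorrect copies are rejected}

Fix a strategy $\sigma'$. The simulator runs the machine privately under $\sigma'$. Whenever the machine performs a step of $P$, the simulator plays the same action in the real $P$ and copies the outcome. Attempts do not involve $p$, so the simulator can carry them out by itself, even if the real episode has just ended with an illegal call. If the simulated run is lost, the simulator finishes the real episode arbitrarily.

The simulation is exact unless an attempt at an illegal call goes. In that case the simulator outputs a losing run. It remains to bound the probability of this event by $\xi$.

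Assign to every invocation, and to every attempted invocation, the argument obtained by adding up the shifts on the stack. A record in its script is \emph{correct} if its value is this argument. A newly written script is \emph{faithful} if the selection rule of the audit would pick a correct record with probability at least $1-\rho^2$. For an illegal call no record is correct, so no script is faithful. We consider three \emph{faults}:
\begin{description}
\item[F1.] More than $\eta^{-2}$ attempts are started in the episode.
\item[F2.] An attempt goes while the caller's top record is incorrect.
\item[F3.] An attempt goes with a correct top record and an unfaithful new script.
\end{description}
If an attempt at an illegal call goes, this is a fault. Stop the run at the first fault. Before it, all calls that went were legal and had faithful scripts. The simulator therefore reproduces the stopped run, and the expected number of calls begun in that run is at most $N$. We bound the probability that the first fault is of each kind.

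\emph{F1.} Every attempt is the last one of its call with conditional probability at least $\mu$. So the expected number of attempts is at most $N/\mu$. By Markov's inequality, F1 has probability at most $N\eta^2/\mu=N\rho$.

\emph{F2.} Before F1, attempts use only records at positions $t\le\eta^{-2}$ of a script. The selection rule picks such a record with probability $\eta^2(1-\eta^2)^{t-1}\ge\eta^2/3$. A faithful script thus has at most $3\rho^2/\eta^2$ incorrect records at these positions. Each is used in at most one attempt, which goes with conditional probability at most $\mu$. Summing over calls, F2 has probability at most $3N\rho^2\mu/\eta^2=3N\rho$.

\emph{F3.} Suppose that the caller's top record is correct, with value $a$, and that an unfaithful script has just been written. An audit takes place with probability at least $1/2$. With probability more than $\rho^2$ it selects no record or a record of some value $a'\ne a+\Delta$. In the latter case, pick $i$ with $a'_i\ne a_i+\Delta_i$. If $a'_i<a_i+\Delta_i$, then check~(a) on counter $i$ causes a loss with probability at least
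\[
\frac{\tau^{a'_i}}3\cdot\frac{\tau^{B-a_i}}3\cdot\tau^{B-\Delta_i}\ge\frac{\eta^2}{9\tau}.
\]
If $a'_i>a_i+\Delta_i$, the same bound holds for check~(b). Timeouts only make a loss more likely. The attempt therefore ends in a loss with probability at least
\[
\frac12\cdot\rho^2\cdot\frac1{2\kappa}\cdot\frac{\eta^2}{9\tau}=\frac{\mu}{36\kappa\rho},
\]
while it goes with probability at most $\mu$. Sum over all such attempts. The expected number that go is at most $36\kappa\rho$ times the expected number that end in a loss. An episode is lost at most once, so F3 has probability at most $36\kappa\rho$.

The total is $4N\rho+36\kappa\rho\le\xi$. This proves part~3. \qed

\section{Proof of Theorem~\ref{thm:lower}}

For a large enough $C$, the hypothesis on $B$ gives $\beta\le1/32$, $\beta D\le1/10$, and $e^{-D/8}\le1/100$. Put
\[
A=4^B=\beta^{-2},\qquad L=8^B=\beta^{-3},\qquad \Lambda=L(1-\beta),\qquad \zeta=e^{-1/(2\beta)}\le\beta/20 .
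\]
Let $\ell(x)=1/(1+e^{-x})$. A random sign has \emph{log-odds} $\theta$ if it equals $+1$ with probability $\ell(\theta)$.

A false answer to a counter test in $P_k$ ends the episode with a loss and reveals nothing. An agent could instead answer truthfully and ignore the rest of the episode. We may therefore assume that all answers are true, so that the only decisions are the guesses in $\Exam$.

\subsection{The digits of the coin}

Consider a walk from $0$ whose independent steps have log-odds $\theta$, stopped at $\pm c$. By the gambler's ruin formulas, its final sign has log-odds $c\theta$. Its expected length is $c\tanh(c\theta/2)/\tanh(\theta/2)\le c^2$, with the value $c^2$ at $\theta=0$.

Suppose that $\Coin(j)$ has log-odds $\theta$. By Wald's identity, $\Amp_{4,0}(j,B)$ makes at most $A^2$ calls to $\Coin(j)$ in expectation, and its result has log-odds $A\theta$. For $y=\pm1$, $\Amp_{8,y}(j,0)$ makes at most $e^\beta$ such calls in expectation and has log-odds $y\theta-\beta$. So $\Amp_{8,y}(j,B)$ makes at most $e^\beta L^2$ such calls in expectation and has log-odds $L(y\theta-\beta)$.

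Since $A^2+e^\beta L^2\le L^2(1+2\beta)$, the expected number of tosses of the unknown coin in examination $j$ is at most
\begin{equation}\label{eq:tosses}
A^2L^{2j}(1+2\beta)^j .
\end{equation}
Moreover, $\Coin(j+1)$ has log-odds $f(\theta)=\ell^{-1}(F(\theta))$, where
\[
F(\theta)=\ell(A\theta)\,\ell(L(\theta-\beta))+\ell(-A\theta)\,\ell(-L(\theta+\beta)).
\]
Both $F$ and $f$ are even.

\begin{lemma}\label{lem:inverse}
There is a $(1/\Lambda)$-Lipschitz function $g:[-2\beta,2\beta]\to[\beta/2,2\beta]$ with $f(g(x))=x$.
\end{lemma}
\begin{proof}
Let $I=[\beta-3\beta/L,\beta+3\beta/L]\subseteq[\beta/2,2\beta]$. For $\theta\in I$ put $u=L(\theta-\beta)\in[-3\beta,3\beta]$. Then $\ell(-A\theta)\le\zeta$, so $|F(\theta)-\ell(u)|\le\zeta$. Since $\ell(3\beta)-\ell(2\beta)\ge\beta/5>\zeta$, the function $f$ is at least $2\beta$ at the right end of $I$. In the same way it is at most $-2\beta$ at the left end.

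We have $0\le\ell'\le\ell$ and $4\ell'(u)\ge1-u^2/4$. On $I$ this gives
\[
4F'(\theta)\ge4(1-\zeta)L\ell'(u)-4(A+L)\zeta\ge L\bigl(1-9\zeta-\tfrac94\beta^2\bigr)\ge\Lambda .
\]
Hence $f'=F'/(F(1-F))\ge\Lambda$ on $I$. Let $g$ be the inverse of $f|_I$, restricted to $[-2\beta,2\beta]$.
\end{proof}

For words over $\{\pm1\}$, define $\theta$ of the empty word to be $0$, and
\[
\theta(\omega_0\omega_1\cdots\omega_n)=\omega_0\,g(\theta(\omega_1\cdots\omega_n)).
\]
Since $f$ is even, applying $f$ removes the first letter. So if the unknown coin has log-odds $\theta(\omega_0\cdots\omega_n)$ and $j\le n$, then $\Coin(j)$ has log-odds
\begin{equation}\label{eq:digit}
\theta(\omega_j\cdots\omega_n)\in\omega_j\cdot[\beta/2,2\beta].
\end{equation}
The Lipschitz bound gives
\begin{equation}\label{eq:close}
|\theta(\omega_0\cdots\omega_n)-\theta(\omega_0\cdots\omega_j)|\le2\beta\Lambda^{-j-1}.
\end{equation}
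For $\omega\in\{\pm1\}^D$, let $P_\omega$ be the program $P_k$ with a coin of log-odds $\theta(\omega)$.

\subsection{The ladder is climbed slowly}

\begin{lemma}\label{lem:ladder}
In every $P_\omega$, some strategy wins with probability at least $1-1/200$. If $\omega$ is uniformly random and unknown, an agent that plays $T=\lfloor D/4\rfloor+1$ episodes wins at least one of them with probability at most $2/100$.
\end{lemma}
\begin{proof}
By~\eqref{eq:digit}, the guess $\omega_j$ fails examination $j$ with probability at most $\ell(-A\beta/2)\le\zeta$. The first claim follows from $D\zeta\le1/200$.

For the second claim, consider a modified environment in which examination $j$ uses a coin of log-odds $\theta(\omega_0\cdots\omega_j)$. The relative entropy between single tosses of log-odds $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/8$. By the chain rule,~\eqref{eq:tosses}, and~\eqref{eq:close}, the relative entropy between the true and the modified transcript of one execution of examination $j$ is at most
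\[
A^2L^{2j}(1+2\beta)^j\cdot\frac{\beta^2}{2}\Lambda^{-2j-2}
=\frac{\beta^4}{2}\,\frac{(1+2\beta)^j}{(1-\beta)^{2j+2}}
\le\frac{\beta^4}{2}\,e^{5\beta D}\le\beta^4 .
\]
The $T$ episodes contain at most $D^2$ examinations. By the chain rule and Pinsker's inequality, for every $\omega$ the two interactions are within total variation distance $D\beta^2\le1/100$.

Now work in the modified environment, and consider the first time in the whole interaction that examination $j$ is taken. All earlier examinations had smaller indices. So $\omega_j$ is uniform and independent of the history, including the guess just made. The examination returns a sign of log-odds $\omega_jAg(0)$. It is therefore passed with conditional probability exactly $1/2$.

Use independent fair bits for the examinations that are never taken. The outcomes of the $D$ first takes are then independent fair bits. A win requires all $D$ first takes to have occurred, and every failed one ends an episode. So at most $T-1\le D/4$ of them can have failed. By Hoeffding's inequality this has probability at most $e^{-D/8}\le1/100$.
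\end{proof}

\subsection{Wrapping up the proof}

Every invocation of $\Coin$ or $\Amp$ makes at most $64$ calls to these procedures in expectation, with $O(k)$ further steps for each call. Such calls are nested at most $D(B+2)$ deep. An episode has at most $D$ examinations. So $P_k$ satisfies the hypothesis of Theorem~\ref{thm:sim} with $\kappa=k+1$ and $N=2^{O(BD)}$.

Apply that theorem with $\rho=1/(4000D(N+\kappa))$, so that $\xi=1/(100D)$. Let $G_k$ be the resulting graph, which does not depend on $B$. The family consists of the RMDPs $P'_\omega$, with payoff $1$ at the winning exit and $0$ elsewhere. Their horizon is $O(\rho^{-34B})=2^{O(B^2D)}$. They differ in one pair, and their optimal values are at least $1-1/200-\xi\ge0.99$.

Suppose that a learner violates the third claim. Run it for at most $\lfloor D/4\rfloor$ episodes, and if it has returned a strategy, play that strategy for one more episode. On every $P'_\omega$, this wins an episode with probability more than $1/20$. Now apply the simulator of Theorem~\ref{thm:sim} to each of these at most $D$ episodes. We obtain an agent that, on every $P_\omega$, wins an episode with probability more than $1/20-D\xi=4/100$. This contradicts Lemma~\ref{lem:ladder}. \qed

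\section{Proof of Theorem~\ref{thm:upper}}

Call the estimates \emph{valid} if $\KL(\hat p_z\|p_z)\le w_z/4$ for every pair with $w_z<1$.

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/2$, the estimates are valid in all phases.
\end{lemma}
\begin{proof}
Let $\phi(x,y)=x\ln(x/y)-x+y\ge0$. The relative entropy of two distributions is the sum of $\phi$ over their coordinates, and the binary relative entropy is $\mathrm{kl}(x,y)=\phi(x,y)+\phi(1-x,1-y)$. Hence $\KL(\hat p\|p)\le\sum_v\mathrm{kl}(\hat p(v),p(v))$. By the Chernoff bound for each coordinate, the empirical distribution of $c$ independent samples satisfies $\KL(\hat p\|p)\le sx/c$, except with probability $2se^{-x}$.

Condition on the past at the start of phase $h$. Generate each batch by giving every pair its own infinite sequence of independent outcomes, used in order. The visit count of $z$ in one batch is independent of the sequence for $z$ in the other batch. So the preceding bound applies to the prefix of that sequence whose length is this count. Take $x=\iota/(4s)$, and sum over the $m$ pairs and the two batches. The failure probability is at most $4mse^{-x}=\delta/(4h^2)$. The sum over $h$ is less than $\delta/2$.
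\end{proof}

\begin{lemma}\label{lem:transfer}
If the estimates are valid, then every strategy $\sigma$ satisfies
\[
\tfrac14\hat\E^\sigma\Psi\le\E^\sigma\Psi\le\tfrac94\hat\E^\sigma\Psi .
\]
If moreover $\E^\sigma\Psi\le4\alpha$, then $|V(\sigma)-\hat V(\sigma)|\le\varepsilon/2$.
\end{lemma}
\begin{proof}
Let $Q$ and $\hat Q$ be the laws of the cut run under the true and the estimated probabilities. The steps whose outcome is drawn have weights below $1$, and their total weight is at most $\Psi$. The chain rule gives $\KL(\hat Q\|Q)\le\hat\E^\sigma\Psi/4$. Put $H=\|Q^{1/2}-\hat Q^{1/2}\|_2$, and recall that $H^2\le\KL(\hat Q\|Q)$. Since $0\le\Psi\le1$, the triangle inequality gives
\[
\Bigl|\sqrt{\E^\sigma\Psi}-\sqrt{\hat\E^\sigma\Psi}\Bigr|\le H\le\tfrac12\sqrt{\hat\E^\sigma\Psi}.
\]
This is the first claim, and it also yields $H\le\sqrt{\E^\sigma\Psi}$. The total variation distance between $Q$ and $\hat Q$ is at most $H$, and the true run is cut with probability at most $\E^\sigma\Psi$. Hence $|V(\sigma)-\hat V(\sigma)|\le\sqrt{4\alpha}+4\alpha\le\varepsilon/2$.
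\end{proof}

Let $w'$ and $\Psi'$ refer to the weights at the end of a phase. Call the phase \emph{productive} if $\E^{\bar\sigma}\Psi'\le\alpha/8$, where the expectation is over a fresh episode.

\begin{lemma}\label{lem:productive}
Given the past, every phase that plays its batches is productive with probability at least $7/8$.
\end{lemma}
\begin{proof}
Fix a pair $z$. Let $X$ be its visit count in a fresh episode under $\bar\sigma$, and let $S_1,S_2$ be its counts in the two batches. We read $x/0$ as $\infty$ for $x>0$, and $0/0$ as $0$. The update ensures $w'_z\le\iota/\min(S_1,S_2)$. Since $\iota\ge1$,
\[
\min(1,w'_zX)\le\sum_{i=1,2}\iota\min\Bigl(1,\frac X{S_i}\Bigr)\le\sum_{i=1,2}\frac{2\iota X}{X+S_i}.
\]
The fresh episode and the $T$ episodes of a batch are exchangeable, so $\E[X/(X+S_i)]\le1/(T+1)$. Summing over pairs, the mean of $\E^{\bar\sigma}\Psi'$ over the batches is at most $4m\iota/T\le\alpha/64$. Markov's inequality finishes the proof.
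\end{proof}

\begin{lemma}\label{lem:phases}
Suppose that the estimates are valid in all phases. If $\Pi$ is finite, at most $1+\log_2|\Pi|$ phases are productive. For every $\Pi$, at most $O(m\log(K/\varepsilon))$ phases are productive.
\end{lemma}
\begin{proof}
Let $\Pi$ be finite. After a productive phase, at least half of the members of $U$ have $\E^\sigma\Psi'\le\alpha/4$. By Lemma~\ref{lem:transfer}, they are removed at the start of the next phase.

For the second claim, every $\sigma\in U$ has $\E^\sigma\Psi>\alpha/4$ when the batches are played, again by Lemma~\ref{lem:transfer}. The same therefore holds for $\bar\sigma$. Call a pair \emph{heavy} if $w_z\ge\alpha/(16K)$. The other pairs contribute at most $\alpha/16$ to $\E^{\bar\sigma}W$. So if $W^\circ$ is the total weight of the heavy steps, then $\E^{\bar\sigma}\min(1,W^\circ)>3\alpha/16$.

If $w'_z\ge\frac23w_z$ held for all heavy pairs, we would get $\E^{\bar\sigma}\Psi'>\alpha/8$. A productive phase thus multiplies the weight of some heavy pair by less than $2/3$. Weights start at $1$ and never increase, so this happens at most $1+\log_{3/2}(16K/\alpha)$ times for each pair.
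\end{proof}

Let $J_0$ be either bound of Lemma~\ref{lem:phases}. By Lemma~\ref{lem:productive} and Azuma's inequality, the probability that $n$ phases are played and fewer than $n/2$ of them are productive is at most $e^{-n/4}$. Take $n=\lceil2J_0+2+4\ln(2/\delta)\rceil$. With probability at least $1-\delta$, the estimates are always valid and the algorithm stops before it has played $n$ phases. It then uses $O(nms\,\varepsilon^{-2}\log(msn/\delta))$ episodes, which is~\eqref{eq:bound} when $J_0=O(J)$.

On this event, every $\sigma\in\Pi$ had $\E^\sigma\Psi\le9\alpha/4$ when it was removed. Weights never increase, so at termination
\begin{equation}\label{eq:known}
\E^\sigma\Psi\le9\alpha/4\qquad\text{for all }\sigma\in\Pi .
\end{equation}
By Lemma~\ref{lem:transfer}, $|V-\hat V|\le\varepsilon/2$ on $\Pi$. Every strategy is a mixture of deterministic ones. So when $\Pi$ is the class of all deterministic strategies, this bound holds for all strategies, and a maximizer of $\hat V$ is $\varepsilon$-optimal. \qed

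\section{Proof of Theorem~\ref{thm:free}}

\subsection{One exit}

The following lemma is a form of the stackless optimality theorem for termination probabilities in~\cite{EY}. Under properness it has a short proof.

\begin{lemma}\label{lem:stackless}
In a proper $1$-exit RMDP, for any weights, some stackless strategy minimizes $\E^\sigma e^{-W}$ among all strategies.
\end{lemma}
\begin{proof}
Consider the equations
\[
x(ex)=1,\qquad x(b,en)=x(en)\,x(b,ex),\qquad x(q)=\min_a e^{-w_{q,a}}\sum_vp_{q,a}(v)\,x(v)
\]
for exits, call ports, and decision vertices, respectively. By Brouwer's theorem they have a solution with values in $[0,1]$. For a state with stack $b_1\cdots b_n$ and vertex $q$, put $\Phi=x(q)\prod_ix(b_i,ex_i)$, where $(b_i,ex_i)$ is the return port of $b_i$. Calls and returns preserve $\Phi$, and $\Phi=1$ at termination.

Let $W_t$ be the weight of the first $t$ steps. Then $e^{-W_t}\Phi_t$ is a bounded submartingale under every strategy. It is a martingale under a stackless strategy that attains the minima. Every strategy terminates almost surely, so $\E^\sigma e^{-W}\ge\Phi_0$, with equality for that stackless strategy.
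\end{proof}

Run Algorithm~\ref{alg} with the class $\Pi$ of stackless strategies. It has at most $2^m$ members, so $J_0\le m+1$. We have $(1-1/e)\Psi\le1-e^{-W}\le\Psi$. At termination, Lemma~\ref{lem:stackless} and~\eqref{eq:known} therefore give
\[
\E^\sigma\Psi\le\frac{9\alpha/4}{1-1/e}\le4\alpha
\]
for \emph{every} strategy $\sigma$. By Lemma~\ref{lem:transfer}, a strategy that maximizes $\hat V$ among all strategies is $\varepsilon$-optimal. This proves part~1.

\subsection{Two exits}

A \emph{target strategy} assigns to every invocation one of its exits as a target. It is given by the target of the outermost invocation and by two tables. The first table gives the action for each decision vertex and current target. The second gives the callee's target for each box and current target. In a proper RMDP every box has a return port, so there are at most $m$ boxes. Hence there are at most $2\cdot4^m\cdot4^m$ target strategies, and this class depends only on the graph.

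\begin{lemma}\label{lem:target}
In a proper $2$-exit RMDP with an exit payoff, some target strategy is optimal.
\end{lemma}
\begin{proof}
Take a variable $x_e(q)$ for every vertex $q$ and every exit $e$ of its component. For a box $b$ and a target $e$, order the exits of the callee as $e^+,e^-$ so that $x_e(b,e^+)\ge x_e(b,e^-)$. If the callee has one exit, let $e^+=e^-$. Consider the equations
\begin{align*}
x_e(ex)&=\mathbf 1\{ex=e\},\\
x_e(b,en)&=x_e(b,e^-)+\bigl(x_e(b,e^+)-x_e(b,e^-)\bigr)\,x_{e^+}(en),\\
x_e(q)&=\max_a\sum_vp_{q,a}(v)\,x_e(v).
\end{align*}
The right-hand sides are continuous, because the product in the second line vanishes at a tie. By Brouwer's theorem there is a solution with values in $[0,1]$.

Attach to every invocation a triple $(u,v,e)$. For the outermost invocation, $e$ is an exit with the largest payoff, $u$ is the smallest payoff, and $u+v$ is the largest. An invocation with the triple $(u,v,e)$ that calls through $b$ gives the callee the triple
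\[
\bigl(u+v\,x_e(b,e^-),\ \ v\,(x_e(b,e^+)-x_e(b,e^-)),\ \ e^+\bigr).
\]
We always have $u,v\ge0$ and $u+v\le1$. At a vertex $q$ of the current invocation put $\Phi=u+v\,x_e(q)$. Calls preserve $\Phi$ by the second equation, and returns preserve it by the first. At termination, $\Phi$ is the payoff.

By the third equation, $\Phi$ is a bounded supermartingale under every strategy. It is a martingale under the target strategy that passes on the targets $e^+$ and attains the maxima. Every strategy terminates almost surely, so this target strategy is optimal.
\end{proof}

Run Algorithm~\ref{alg} with the class $\Pi$ of target strategies, so that $J_0\le4m+2$. Return a member of $\Pi$ that maximizes $\hat V$. By~\eqref{eq:known} and Lemma~\ref{lem:transfer}, its value is within $\varepsilon$ of the best value in $\Pi$. By Lemma~\ref{lem:target}, it is $\varepsilon$-optimal. This proves part~2. \qed

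\end{document}
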